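\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amsmath,amssymb,amsthm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\M}{\langle M\rangle}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\spn}{span}

\title{Data-driven stability analysis of invertible switched affine systems\\ from two noise-free trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
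We study an unknown discrete-time switched affine system in dimension $n\geq2$ with a known number $M$ of modes. The state is measured without noise, and the modes are hidden, independent and uniformly distributed. The available probabilistic stability certificates restart the system from many random initial states and bound the joint spectral radius from above. We prove that, when the linear parts of the modes are invertible, \emph{two} trajectories with random initial states suffice. With any prescribed confidence, they determine \emph{exactly} the joint spectral radius and, if it is less than one, the minimal forward invariant set. The required length is polynomial in $n$ for fixed $M$. Under a non-resonance condition on the eigenvalues of each mode, it is $O(M^3n^3\log(Mn))$ at fixed confidence. This condition holds for every sampled continuous-time system, for all but countably many sampling periods. We also show that one trajectory is not enough and, for $M\geq2$, that invertibility cannot be dropped and that exactness requires length $\Omega(Mn^2)$. The results concern the amount of data, not the cost of computation.
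\end{abstract}

\section{Introduction}
A switched affine system in discrete time has the form
\begin{equation}\label{eq:sys}
x(t+1)=A_{\sigma(t)}x(t)+b_{\sigma(t)},
\end{equation}
where $x(t)\in\R^n$ and the signal $\sigma$ selects one of $M$ modes at each instant. Its stability under arbitrary switching is governed by the joint spectral radius (JSR) $\rho(\cA)$ of $\cA=\{A_1,\dots,A_M\}$, see~\cite{Jung09}. The modes usually have different equilibria. When $\rho(\cA)<1$, the solutions therefore approach a set rather than a point, namely the minimal forward invariant compact set $K_\infty$, see~\cite{Hut81,DWEJ21}.

Della Rossa, Wang, Egidio and Jungers~\cite{DWEJ21} analyzed~\eqref{eq:sys} when the modes are unknown, extending the work~\cite{KenBal19} on linear systems. They observe $N$ one-step trajectories, with initial states drawn uniformly on a sphere and hidden modes drawn uniformly. Their Theorems~2 and~3 give upper bounds on $\rho(\cA)$ with confidence $1-\beta$, and Theorem~3 also gives an invariant ellipsoid. These bounds are inflated by a factor depending on the height of a spherical cap, which stays bounded only if $N$ grows exponentially with $n$. They also depend on the conditioning of a Lyapunov matrix, and the sphere has to be large enough to enclose the unknown set $K_\infty$.

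For switched linear systems, this approach has been refined by sum-of-squares Lyapunov functions~\cite{RWJ21}, by adaptive sampling~\cite{VBJ25}, and by an indirect method that tolerates noise~\cite{VBJ26}. With exact data one can also identify the modes. This is possible when the regressors are in sufficiently general position~\cite{VSMS03,MCCB21}, and Cao, Qi and Wang~\cite{CQW26} recently gave a polynomial-time algorithm for mixtures of linear regressions with independent Gaussian regressors. These results either assume that the states are well spread or obtain this by restarting the system for each sample. The finite-sample bounds of~\cite{SRD19,SMD22} use long trajectories, but the switching signal is observed and the system is excited by inputs or noise. A method for learning iterated function systems from time series is proposed in~\cite{GL25}.

In this article we show that the random switching can itself supply the excitation. We keep the sampling scheme of~\cite{DWEJ21} and, as suggested in their Remark~3, we let the trajectories have length $l$. Let $n\geq2$ and let the $A_j$ be invertible. We prove that $N=2$ noise-free trajectories, started on a sphere of any radius, determine $\rho(\cA)$ exactly with confidence $1-\beta$, together with $K_\infty$ when $\rho(\cA)<1$. It suffices that
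\[
l\geq 50\,M^2\tbinom{n+M}{M}^3L,\qquad\text{where } L=(n+1)\ln l+\ln(16M/\beta)
\]
(Theorem~\ref{thm:first}). If the $A_j$ are non-resonant in the sense of Definition~\ref{def:nonres}, it suffices that $l\geq150\,M^3n^2L$ (Theorem~\ref{thm:second}). Nothing is assumed about the vectors $b_j$, the size or separation of the modes, or their common invariant subspaces, and the modes need not be identifiable from the data. Section~\ref{sec:lower} shows that the number two is optimal, that invertibility cannot be omitted, and that the exponent $3$ of $n$ in Theorem~\ref{thm:second} cannot be lowered below $2$. We make no claim of computational efficiency.

The main step is to show that a trajectory cannot spend most of its time in a few hyperplanes, unless it is confined to them. Becker and Breuillard~\cite{BB25} proved uniform anti-concentration bounds for random walks on connected semisimple groups. Their bounds decay exponentially in time, at a rate that is exponentially small in the dimension. We need polynomial dependence on the dimension, and our groups need not be semisimple. We obtain it by comparing a forward and a backward martingale along the trajectory.

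\textbf{Notation:} We write $\N=\{0,1,\dots\}$ and $\M=\{1,\dots,M\}$. The Euclidean norm is $|\cdot|$, and $\bS_R$ is the sphere of radius $R$ centered at the origin. The affine hull of a set $X$ is $\aff X$, and $\dir H=H-H$ is the direction space of an affine subspace $H$. For a word $w=(j_1,\dots,j_k)$ of length $|w|=k$ we put $A_w=A_{j_k}\cdots A_{j_1}$, and likewise for other families of matrices. Throughout, $n\geq2$ and $d\coloneqq n+1$. The facts we use about the JSR are collected in Appendix~\ref{app:jsr}.

\section{STABILITY ANALYSIS PRELIMINARIES}
Let $f_j(x)\coloneqq A_jx+b_j$ for $j\in\M$. These maps need not be distinct. We put $F(x)\coloneqq\{f_j(x)\mid j\in\M\}$, and we call $\cR(x)\coloneqq\bigcup_{k\geq0}F^k(x)$ the \emph{reachable set} of $x$. If $\rho(\cA)<1$, all the $f_j$ are contractions in a common norm~\cite[Proposition~1.4]{Jung09}, and Hutchinson's theorem applies.

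\begin{lemma}[\cite{Hut81}]\label{lem:attractor}
If $\rho(\cA)<1$, there is a unique non-empty compact set $K_\infty$ with $F(K_\infty)=K_\infty$, and $F^k(x)\to K_\infty$ in the Hausdorff metric for every $x$.
\end{lemma}

Hence $K_\infty$ is forward invariant, attracts every solution, and lies in every non-empty closed forward invariant set. We call it the \emph{attractor}.

In the coordinates $z=(x,1)\in\R^d$, mode $j$ acts by the matrix
\[
G_j\coloneqq\begin{bmatrix}A_j&b_j\\0&1\end{bmatrix},
\]
whose characteristic polynomial is $(s-1)\det(sI-A_j)$. Our second theorem uses the following condition of Chebyshev type. It involves only the eigenvalues of one mode at a time.

\begin{defn}\label{def:nonres}
A matrix $A\in\R^{n\times n}$ is \emph{non-resonant} if, for every real monic divisor $p$ of $(s-1)\det(sI-A)$ of degree $m\geq1$, any $m$ distinct powers $s^{k_1},\dots,s^{k_m}$ with $k_a\in\N$ are linearly independent modulo $p$. A system is non-resonant if every $A_j$ is.
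\end{defn}

A non-resonant matrix is invertible, since $p(s)=s$ would violate the definition. The next lemma shows that the condition is mild. Item~2) covers continuous-time switched affine systems whose mode is held constant over sampling periods of length $h$.

\begin{lemma}\label{lem:examples}
The following matrices are non-resonant:
\begin{enumerate}
\item every matrix whose eigenvalues are all real and positive;
\item $e^{hC}$, for any given $C\in\R^{n\times n}$ and all $h>0$ outside a countable set;
\item Lebesgue-almost every matrix.
\end{enumerate}
\end{lemma}
\begin{proof}
For Item~1), Descartes' rule of signs shows that a non-zero polynomial with at most $m$ monomials has fewer than $m$ positive roots, counted with multiplicity. So it is not divisible by $p$.

For Item~2), every divisor has the form $p(s)=\prod_{a=1}^m(s-e^{h\mu_a})$, where $(\mu_a)$ is a sublist of the list formed by $0$ and the eigenvalues of $C$. Fix this sublist and distinct $k_1,\dots,k_m$; there are countably many choices. For $0\leq r<m$, let $y_r(t)=t^r+O(t^m)$ be the solution of $\prod_a(\frac{\mathrm d}{\mathrm dt}-\mu_a)y=0$ with this expansion at $0$. The entire function
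\[
\Delta(h)\coloneqq\det\big(y_r(k_ah)\big)_{r,a}=h^{m(m-1)/2}\big(\det(k_a^r)_{r,a}+O(h)\big)
\]
is not identically zero, so it has at most countably many zeros. If $p$ divides $\sum_ac_as^{k_a}$, then $\mu\mapsto\sum_ac_ae^{k_ah\mu}$ vanishes on the sublist, with multiplicities. Thus $\sum_ac_ay(k_ah)=0$ for every solution $y$ of the differential equation, which forces $c=0$ when $\Delta(h)\neq0$.

For Item~3), let $\lambda_0=1$ and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$. Fix distinct $k_1,\dots,k_m$. For distinct indices $i_1,\dots,i_m$, the determinant $\det(\lambda_{i_b}^{k_a})_{a,b}$ is a non-zero polynomial in $\lambda_1,\dots,\lambda_n$. The product over all such tuples of indices is symmetric, so it is a non-zero polynomial in the entries of $A$. Outside the zero sets of these countably many polynomials, $A$ is non-resonant.
\end{proof}

In the proof of Theorem~\ref{thm:second}, non-resonance is used through the following count.

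\begin{lemma}\label{lem:count}
Let $A_j$ be non-resonant, let $U\subseteq\R^d$ be a linear subspace, and let $U'\coloneqq\{z\mid G_j^kz\in U\ \forall k\in\N\}$. For every $z\in\R^d$, we have $G_j^kz\in U\setminus U'$ for at most $\nu\coloneqq\dim U-\dim U'$ values of $k\in\N$.
\end{lemma}
\begin{proof}
The subspace $U'$ is $G_j$-invariant, so we may assume $z\notin U'$ and work in $\R^d/U'$. The minimal polynomial of the class of $z$ divides the characteristic polynomial of $G_j$; let $m\geq1$ be its degree. By non-resonance, any $m$ iterates of this class form a basis of the span of all its iterates. Suppose that $\nu+1$ iterates lie in $U/U'$. They are linearly dependent, so $\nu+1>m$. They therefore contain a basis of that span, and all iterates lie in $U/U'$. This gives $z\in U'$, a contradiction.
\end{proof}

\section{DATA-DRIVEN STABILITY ANALYSIS}
From now on the maps $f_j$ are unknown and $M$ is known. The data set $\omega$ consists of $N$ trajectories of length $l$,
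\[
x_{t+1,i}=f_{\sigma_i(t)}(x_{t,i}),\qquad 0\leq t<l,\quad i\in\langle N\rangle .
\]
The initial states $x_{0,i}$ are uniform on $\bS_R$, where $R>0$ is arbitrary. The modes $\sigma_i(t)$ are uniform on $\M$ and are not observed. All these variables are independent. We call each pair $(x_{t,i},x_{t+1,i})$ a \emph{transition}. Let $X$ be the set of observed states, and put
\[
H\coloneqq\aff X,\qquad V\coloneqq\dir H,\qquad \cR\coloneqq\textstyle\bigcup_i\cR(x_{0,i}).
\]

\subsection{Admissible models}
A model that merely fits the data can be misleading. For instance, two trajectories of the identity map are also produced by two constant maps. We therefore add an excitation condition and an invertibility condition.

\begin{defn}
A set $S\subseteq\R^n$ is \emph{$M$-dense} in a set $S'$ if every union of at most $M$ affine subspaces that contains $S$ also contains $S'$.
\end{defn}

This relation is transitive, and it implies $S'\subseteq\aff S$.

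\begin{defn}\label{def:adm}
An \emph{admissible model} is a family of affine maps $\hat f_1,\dots,\hat f_M:H\to H$ such that
\begin{enumerate}
\item every transition is of the form $(x,\hat f_k(x))$ for some $k$;
\item for every $k$, the set $\hat S_k\coloneqq\{x\mid(x,\hat f_k(x))\text{ is a transition}\}$ is $M$-dense in $X$;
\item all the $\hat f_k$ are bijective, or $X$ is $M$-dense in $H$.
\end{enumerate}
Its linear parts, which act on $V$, are denoted by $\hat\cA$. We say that $\omega$ is an \emph{exact certificate} if an admissible model exists, and every admissible model satisfies $\rho(\hat\cA)=\rho(\cA)$ and, when $\rho(\cA)<1$, has attractor $K_\infty$.
\end{defn}

\begin{rem}
Admissibility depends only on the data, and the admissible models can be found by a finite search. Indeed, $\hat S_k$ affinely spans $H$, so $\hat f_k$ is determined by at most $n+1$ transitions. To test whether a finite set is $M$-dense, it suffices to examine the affine hulls of the parts in its partitions into at most $M$ parts. If $\omega$ is an exact certificate, the user may pick any admissible model. Every model-based bound on its JSR, and every approximation of its attractor, is then valid for the unknown system with no loss.\hfill$\triangle$
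\end{rem}

We call the data \emph{informative} if, for every $j\in\M$, the set $S_j\coloneqq\{x_{t,i}\mid t<l,\ \sigma_i(t)=j\}$ is $M$-dense in $\cR$. Even then an admissible model can differ from the system, because it may follow different true modes on different parts of $\cR$. The next lemma shows that this does no harm.

\begin{lemma}\label{lem:core}
Suppose that the data are informative, and that either all the $A_j$ are invertible or $X$ is $M$-dense in $H$. Then
\begin{enumerate}
\item $H$ is forward invariant, and the restrictions $f_j|_H$ form an admissible model;
\item every admissible model satisfies $\rho(\hat\cA)=\rho(\cA|_V)$ and, when $\rho(\cA)<1$, has attractor $K_\infty$;
\item if $N\geq2$, then $\omega$ is an exact certificate, except on an event of probability zero.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $S_j\subseteq X\subseteq\cR$, the set $X$ is $M$-dense in $\cR$, and $H=\aff\cR$. Item~1) follows because $\cR$ is forward invariant.

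For Item~2), consider the affine subspaces $Z_{jk}\coloneqq\{x\in H\mid f_j(x)=\hat f_k(x)\}$, which may be empty. We have $S_j\subseteq\bigcup_kZ_{jk}$ and $\hat S_k\subseteq\bigcup_jZ_{jk}$. Both $S_j$ and $\hat S_k$ are $M$-dense in $\cR$, so
\begin{equation}\label{eq:cover}
\cR\subseteq\bigcup_kZ_{jk}\quad\forall j,\qquad\qquad\cR\subseteq\bigcup_jZ_{jk}\quad\forall k.
\end{equation}
In other words, $F(x)=\{\hat f_k(x)\mid k\in\M\}$ for all $x\in\cR$. The system and the model thus reach the same sets from $x_{0,1}$ at every time. By Lemma~\ref{lem:attractor}, the claim on the attractor follows from the claim on the JSR, which we now prove.

Recall that a real affine subspace covered by finitely many affine subspaces lies in one of them. If $X$ is $M$-dense in $H$, each union in~\eqref{eq:cover} equals $H$. Then $\{f_j|_H\}=\{\hat f_k\}$, and we are done. Otherwise all the $f_j|_H$ and $\hat f_k$ are bijections of $H$.

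Finite unions of affine subspaces are closed under intersection. Being algebraic sets, they satisfy the descending chain condition. Hence there is a smallest such union $Y$ containing $\cR$. Let $Y_1,\dots,Y_r$ be the maximal affine subspaces contained in $Y$. Let $g$ be one of the maps $f_j|_H$ or $\hat f_k$. From $g(\cR)\subseteq\cR$ we get $\cR\subseteq g^{-1}(Y)$, and so $g(Y)\subseteq Y$. The chain $g^k(Y)$ stabilizes and $g$ is injective, so $g(Y)=Y$. Therefore $g$ permutes $Y_1,\dots,Y_r$, and its linear part preserves
\[
E\coloneqq\dir Y_1+\dots+\dir Y_r\subseteq V .
\]
By~\eqref{eq:block}, it remains to compare the two families on $E$ and on $V/E$.

The inclusions~\eqref{eq:cover} hold with $Y$ in place of $\cR$. So, on each $Y_c$, every $f_j$ agrees with some $\hat f_k$, and conversely. Since the $Y_c$ are permuted, the same is true of the compositions of any given length. Each $v\in\dir Y_c$ thus has the same growth rate under $\cA$ and $\hat\cA$. By~\eqref{eq:span}, $\rho(\cA|_E)=\rho(\hat\cA|_E)$.

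If $E\neq V$, the image of $Y$ in $H/E$ is a finite set that affinely spans $H/E$. The affine bijections permuting this set form a finite group, and both families act through this group. Hence both have JSR equal to $1$ on $V/E$. This proves Item~2).

For Item~3), we may assume $\rho(\cA)>0$. The vectors with growth rate less than $\rho(\cA)$ form a proper linear subspace that does not depend on the data (Appendix~\ref{app:jsr}). As $n\geq2$, hyperplanes have measure zero on $\bS_R$, so $x_{0,1}-x_{0,2}$ almost surely lies outside this subspace. This vector belongs to $V$, and thus $\rho(\cA|_V)=\rho(\cA)$.
\end{proof}

\subsection{Estimates along one trajectory}
It remains to show that the data are informative with high probability. Fix $\beta\in(0,1)$ and put
\begin{equation}\label{eq:L}
L\coloneqq(n+1)\ln l+\ln\frac{8NM}{\beta},\qquad\eta\coloneqq\frac{\beta}{2N}.
\end{equation}
In the lemmas below we assume $l\geq3M^2d$, which follows from the hypothesis of either theorem. We consider one trajectory $x_0,\dots,x_l$, with an arbitrary fixed initial state and random modes $\sigma(0),\dots,\sigma(l-1)$. We write $z_t=(x_t,1)$ and identify $\cR(x_0)$ with the set of all $G_wz_0$.

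For $u=(u_1,\dots,u_M)\in(\R^d)^M$ let
\[
q_u(z)\coloneqq\prod_{a=1}^Mu_a^\top z,\qquad c(u)\coloneqq\#\{0\leq t<l\mid q_u(z_t)\neq0\}.
\]
We call $u$ an \emph{obstruction} if $c(u)\leq2M^2L$ although $q_u$ does not vanish identically on $\cR(x_0)$.

\begin{lemma}\label{lem:obstruction}
With probability at least $1-\eta$, either there is an obstruction, or for every $j\in\M$ the set $\{x_t\mid t<l,\ \sigma(t)=j\}$ is $M$-dense in $\cR(x_0)$.
\end{lemma}
\begin{proof}
For each $j$, apply Lemma~\ref{lem:martingale} of Appendix~\ref{app:prob} with parameter $\theta=u$ and $\alpha=\eta/M$. At the step that reveals $\sigma(t)$, use the $M$ polynomials $u_a^\top z_t$. Let the weight be $1$ if one of them vanishes. Otherwise let it be $0$ if $\sigma(t)=j$, and $e^{1/M}$ if $\sigma(t)\neq j$. This is allowed because $(1-1/M)e^{1/M}\leq1$. We conclude that, with probability at least $1-\eta$, the following holds for all $j$ and $u$: if $q_u(z_t)=0$ whenever $\sigma(t)=j$, then
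\[
c(u)/M\leq Md\ln(2Ml+1)+\ln(M/\eta)\leq2ML .
\]
Now suppose that $M$ affine subspaces cover the states with $\sigma(t)=j$ and miss a point $x^*\in\cR(x_0)$. Choose affine functions $x\mapsto u_a^\top(x,1)$ that vanish on the respective subspaces but not at $x^*$. Then $u$ is an obstruction.
\end{proof}

The next lemma is the key estimate. It says that the empirical distribution of the trajectory is almost invariant under each individual mode, as long as it is tested against membership in hyperplanes.

\begin{lemma}\label{lem:invariance}
Let all the $A_j$ be invertible. Fix $r\geq1$, matrices $B_1,\dots,B_J\in\R^{d\times d}$, and $\lambda,\alpha\in(0,1]$. For $j\in\M$, let $\psi_j(u,z)\in[0,1]$ be a function of $u\in(\R^d)^r$ and $z\in\R^d$ that depends only on which of the numbers $u_a^\top B_kz$ vanish. Put
\[
P(u)\coloneqq\sum_{t=0}^{l-1}\sum_{j=1}^M\psi_j(u,G_jz_t),\qquad Q(u)\coloneqq\sum_{t=1}^{l}\sum_{j=1}^M\psi_j(u,z_t),
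\]
and $\Lambda\coloneqq(r+1)d\ln(2rJMl+1)+\ln(4/\alpha)$. With probability at least $1-\alpha$, for all $u$,
\[
P(u)\leq e^\lambda Q(u)+\frac{4M\Lambda}{\lambda}\qquad\text{and}\qquad Q(u)\leq e^\lambda P(u)+\frac{4M\Lambda}{\lambda}.
\]
\end{lemma}
\begin{proof}
We compare both sums with $Z(u)\coloneqq\sum_{t=0}^{l-1}\psi_{\sigma(t)}(u,z_{t+1})$. Let $\kappa=\pm\lambda$. By convexity, $e^{\kappa y}\leq1+(e^\kappa-1)y$ on $[0,1]$. So, if $y_1,\dots,y_M\in[0,1]$ have mean $\bar y$, the weights
\begin{equation}\label{eq:weights}
\exp\big(\kappa y_j-(e^\kappa-1)\bar y\big),\qquad j\in\M,
\end{equation}
have mean at most $1$.

First reveal the modes in their natural order, with parameter $\theta=u$. When $\sigma(t)$ is about to be revealed, the $rJM$ polynomials $u_a^\top B_kG_jz_t$ are already known. Their zero pattern determines $y_j=\psi_j(u,G_jz_t)$. Lemma~\ref{lem:martingale} with the weights~\eqref{eq:weights} gives, with probability at least $1-\alpha/4$,
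\begin{equation}\label{eq:forward}
\kappa Z(u)-(e^\kappa-1)P(u)/M\leq\Lambda\qquad\forall u.
\end{equation}

Next reveal the modes in the order $\sigma(l-1),\dots,\sigma(0)$, with parameter $\theta=(u,\zeta)\in\R^{(r+1)d}$. Define
\[
\zeta_{t+1}\coloneqq\big(G_{\sigma(l-1)}\cdots G_{\sigma(t+1)}\big)^{-1}\zeta,\qquad 0\leq t<l,
\]
so that $\zeta_l=\zeta$. The $rJ$ expressions $u_a^\top B_k\zeta_{t+1}$ are polynomials of degree at most two in $\theta$. Their coefficients involve only modes revealed before $\sigma(t)$, and their zero pattern determines $y_j=\psi_j(u,\zeta_{t+1})$. Apply Lemma~\ref{lem:martingale} with the weights~\eqref{eq:weights} again. Its conclusion holds for all $\theta$ simultaneously, so we may take $\zeta=z_l$, for which $\zeta_{t+1}=z_{t+1}$. Hence, with probability at least $1-\alpha/4$,
\begin{equation}\label{eq:backward}
\kappa Z(u)-(e^\kappa-1)Q(u)/M\leq\Lambda\qquad\forall u.
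\end{equation}

With probability at least $1-\alpha$, both inequalities hold for both signs. Adding~\eqref{eq:forward} with $\kappa=-\lambda$ to~\eqref{eq:backward} with $\kappa=\lambda$ gives
\[
(1-e^{-\lambda})P(u)\leq(e^\lambda-1)Q(u)+2M\Lambda .
\]
Dividing by $1-e^{-\lambda}\geq\lambda/2$ proves the first claim. The opposite choice of signs proves the second.
\end{proof}

\subsection{First stability certificate}
Our first result holds for all invertible systems. Its proof combines Lemma~\ref{lem:invariance} with a linearization argument, of the kind used in~\cite[Lemma~3.1]{BB25} to prove the escape lemma of~\cite{EMO05}. Products of linear forms such as $q_u$ were used for hybrid system identification in~\cite{VSMS03}.

\begin{thm}\label{thm:first}
Let $A_1,\dots,A_M$ be invertible, and let $R>0$, $N\geq2$ and $\beta\in(0,1)$. If
\[
l\geq50\,M^2D^3L,\qquad D\coloneqq\binom{n+M}{M},
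\]
with $L$ as in~\eqref{eq:L}, then $\omega$ is an exact certificate with probability at least $1-\beta$.
\end{thm}
\begin{proof}
It suffices to show that each trajectory has an obstruction with probability at most $\eta$. Indeed, by Lemma~\ref{lem:obstruction} the data are then informative with probability at least $1-2N\eta=1-\beta$, and Lemma~\ref{lem:core} applies.

For each $j$, apply Lemma~\ref{lem:invariance} with $r=M$, $J=1$, $B_1=I$, $\lambda=1/D$ and $\alpha=\eta/M$. Let $\psi_j$ be the indicator of $q_u(z)\neq0$, and let the other functions $\psi_k$ be zero. Then $\Lambda\leq4ML$, $Q(u)\leq c(u)+1$ and $P(u)=c(G_j^\top u)$, where $G_j^\top$ acts on each $u_a$. So, with probability at least $1-\eta$,
\begin{equation}\label{eq:step}
c(G_j^\top u)\leq e^{1/D}c(u)+17M^2DL\qquad\forall u,\ \forall j .
\end{equation}
Assume~\eqref{eq:step}, and suppose that $u$ is an obstruction. By iteration, every word with $|w|<D$ satisfies
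\begin{equation}\label{eq:words}
c(G_w^\top u)\leq e\big(2M^2L+17(D-1)M^2DL\big)<47M^2D^2L .
\end{equation}

Let $\cV_k\coloneqq\spn\{q_u\circ G_w\mid|w|\leq k\}$. These are nested non-zero subspaces of the $D$-dimensional space of forms of degree $M$ on $\R^d$. Once $\cV_{k+1}=\cV_k$, the sequence is constant. Hence $\cV\coloneqq\cV_{D-1}$ contains $q_u\circ G_w$ for every word $w$. It is invariant under each injective map $q\mapsto q\circ G_j$, and therefore also under $q\mapsto q\circ G_j^{-1}$.

Since $u$ is an obstruction, some element of $\cV$ is non-zero at $z_0$. Composing it with $(G_{\sigma(t-1)}\cdots G_{\sigma(0)})^{-1}$ gives an element of $\cV$ that is non-zero at $z_t$. Choose a basis of $\cV$ consisting of at most $D$ forms $q_u\circ G_w=q_{G_w^\top u}$ with $|w|<D$. At every $z_t$, one of these forms is non-zero. Summing~\eqref{eq:words} over the basis gives $l<47M^2D^3L$, a contradiction.
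\end{proof}

\subsection{Second stability certificate}
The length in Theorem~\ref{thm:first} is polynomial when either $M$ or $n$ is fixed. For non-resonant systems we can treat one hyperplane at a time, which gives a length polynomial in both.

\begin{lemma}\label{lem:visits}
Let $A_1,\dots,A_M$ be non-resonant. With probability at least $1-\eta$, every $u\in\R^d$ that is not orthogonal to all of $\cR(x_0)$ satisfies
\[
\#\{0\leq t<l\mid u^\top z_t=0\}\leq12\,n\sqrt{MlL}.
\]
\end{lemma}
\begin{proof}
The claim is trivial if $l<32ML$, so assume $l\geq32ML$. We will write the indicator of the hyperplane, up to a small error, as $n\sum_j(\psi_j-\psi_j\circ G_j)$.

Let $j_1,\dots,j_{Md}$ be the sequence $1,\dots,M$ repeated $d$ times. For $u\neq0$ define
\[
U_0\coloneqq u^\perp,\qquad U_i\coloneqq\{z\mid G_{j_i}^kz\in U_{i-1}\ \forall k\in\N\},\qquad\nu_i\coloneqq\dim U_{i-1}-\dim U_i .
\]
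The subspaces decrease, $U_i$ is $G_{j_i}$-invariant, and $\sum_i\nu_i\leq n$. During one of the $d=n+1$ repetitions the dimension does not drop. The subspace reached at that point is invariant under every $G_j$, and it equals $U_{Md}$. The $G_j$ are invertible, so $z_t\in U_{Md}$ would imply $z_0\in U_{Md}$, and then $\cR(x_0)\subseteq U_0$. For $u$ as in the statement, the trajectory therefore never enters $U_{Md}$.

Let $\chi_i$ be the indicator of $U_{i-1}\setminus U_i$. By Lemma~\ref{lem:count},
\begin{equation}\label{eq:orbit}
\sum_{k\geq0}\chi_i(G_{j_i}^kz)\leq\nu_i\qquad\forall z .
\end{equation}
Define $\psi_j(0,z)\coloneqq0$ and, for $u\neq0$,
\[
\psi_j(u,z)\coloneqq\frac1n\sum_{i:\,j_i=j}\ \sum_{k=0}^{l-1}\Big(1-\frac kl\Big)\chi_i(G_j^kz).
\]
By~\eqref{eq:orbit}, we have $\sum_j\psi_j\leq1$ and
\begin{equation}\label{eq:coboundary}
n\sum_{j=1}^M\big(\psi_j(u,z)-\psi_j(u,G_jz)\big)=\sum_{i=1}^{Md}\Big(\chi_i(z)-\frac1l\sum_{k=1}^l\chi_i(G_{j_i}^kz)\Big)\geq\mathbf 1_{U_0\setminus U_{Md}}(z)-\frac nl .
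\end{equation}

We check that Lemma~\ref{lem:invariance} applies with $r=1$. Put $\cW_0\coloneqq\spn\{I\}$ and $\cW_i\coloneqq\spn\{BG_{j_i}^k\mid B\in\cW_{i-1},\,k\in\N\}$. These spaces of matrices are nested and do not depend on $u$, and
\[
U_i=\{z\mid u^\top Bz=0\ \ \forall B\in\cW_i\}.
\]
Take a basis of $\cW_{Md}$ that contains a basis of every $\cW_i$. Then the $\psi_j$ depend only on which of the numbers $u^\top BG_j^kz$ vanish, for $B$ in this basis, $j\in\M$ and $0\leq k<l$. Thus $J\leq d^2Ml$, so $2JMl+1\leq l^4$, and the choice $\alpha=\eta$ gives $\Lambda\leq8L$.

Take $\lambda=\sqrt{32ML/l}\leq1$. Since $Q(u)\leq l$, Lemma~\ref{lem:invariance} gives, with probability at least $1-\eta$ and for all $u$,
\[
Q(u)-P(u)\leq(1-e^{-\lambda})Q(u)+\frac{4M\Lambda}{\lambda}\leq\lambda l+\frac{32ML}{\lambda}=2\sqrt{32MlL}.
\]
Now sum~\eqref{eq:coboundary} over $z=z_0,\dots,z_{l-1}$. The number of visits to $U_0$ is at most
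\[
n\big(Q(u)+1-P(u)\big)+n\leq2n+2n\sqrt{32MlL}\leq12\,n\sqrt{MlL},
\]
where the last step uses $MlL\geq32$.
\end{proof}

\begin{thm}\label{thm:second}
Let $A_1,\dots,A_M$ be non-resonant, and let $R>0$, $N\geq2$ and $\beta\in(0,1)$. If
\begin{equation}\label{eq:length}
l\geq150\,M^3n^2\Big((n+1)\ln l+\ln\frac{8NM}{\beta}\Big),
\end{equation}
then $\omega$ is an exact certificate with probability at least $1-\beta$. In particular, two trajectories of length $O\big(M^3n^2(n\log(Mn)+\log(1/\beta))\big)$ suffice, with an absolute implied constant.
\end{thm}
\begin{proof}
As in Theorem~\ref{thm:first}, we only have to exclude obstructions with probability at least $1-\eta$. Assume the conclusion of Lemma~\ref{lem:visits}, and suppose that $(u_1,\dots,u_M)$ is an obstruction. No $u_a$ is orthogonal to all of $\cR(x_0)$, and all but $2M^2L$ of the times $t<l$ satisfy $u_a^\top z_t=0$ for some $a$. By~\eqref{eq:length} and $n\geq2$,
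\[
l\leq12Mn\sqrt{MlL}+2M^2L\leq\Big(\frac{12}{\sqrt{150}}+\frac1{300}\Big)l<l,
\]
a contradiction.
\end{proof}

\begin{rem}[Passive observation]
The law of the initial states was used only in Item~3) of Lemma~\ref{lem:core}. Consider a single trajectory from an arbitrary initial state, under the other hypotheses of either theorem. With probability at least $1-\beta$, it determines $\rho(\cA|_V)$ and, if $\rho(\cA)<1$, the attractor. On that event it is an exact certificate whenever its states affinely span $\R^n$, which the user can check.\hfill$\triangle$
\end{rem}

\begin{rem}[One-step data]
In the setting $l=1$ of~\cite{DWEJ21}, the same certificate is exact for every system, singular or not, with probability at least $1-\beta$, once $N\geq\max\{2M^2n,\,8M\ln(M/\beta)\}$. By the Chernoff bound, each mode is then sampled more than $Mn$ times with this probability. Almost surely, any $n+1$ initial states are affinely independent. So each $S_j$ is $M$-dense in $\R^n$, and Lemma~\ref{lem:core} applies. This is the familiar general-position argument (compare~\cite{VSMS03,MCCB21}), and we do not claim it as new.\hfill$\triangle$
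\end{rem}

\section{EXAMPLES AND LOWER BOUNDS}\label{sec:lower}
The three examples below limit every measurable procedure based on $\omega$, not only ours. For $\beta<1/2$, we say that a test \emph{separates} two classes of systems if it accepts each system in the first class, and rejects each system in the second, with probability at least $1-\beta$.

\begin{prop}[One trajectory is not enough]
If $N=1$, then for any $M$, $R$ and $l$, no test separates the non-resonant systems with $\rho(\cA)=1/2$ from those with $\rho(\cA)=1$.
\end{prop}
\begin{proof}
Draw $\xi\sim\mathcal N(0,s^2I)$ and put $v=\xi/|\xi|$. Consider the two systems in which all modes are equal to, respectively,
\[
x\mapsto\tfrac12(x+\xi)\qquad\text{and}\qquad x\mapsto x+\tfrac12(|\xi|-v^\top x)v .
\]
Their JSRs are $1/2$ and $1$, and both are non-resonant by Item~1) of Lemma~\ref{lem:examples}. The trajectory is $x_t=x_0+(1-2^{-t})y$, where $y=\xi-x_0$ in the first case and $y=(|\xi|-v^\top x_0)v$ in the second.

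Condition on $x_0$. In the first case, $\xi$ is translated by a vector of length $R$. In the second, given $v$, the variable $|\xi|$ is translated by at most $R$. Both variables have densities that scale with $s$, and translation is continuous in $L^1$. So both laws of $y$ approach the law of $\xi$ in total variation as $s\to\infty$, uniformly in $x_0$. For large $s$, the two averaged acceptance probabilities thus differ by less than $1-2\beta$.
\end{proof}

\begin{prop}[Singular modes require more trajectories]
Let $M\geq2$. For any $l$, a test that separates the systems with $\rho(\cA)=0$ from those with $\rho(\cA)=2$ needs $N\geq(M-1)\ln\frac{1-\beta}{\beta}$.
\end{prop}
\begin{proof}
Take $A_1=2I$, $A_2=\dots=A_M=0$ and all $b_j=0$. With probability $(1-1/M)^N$, no trajectory begins with mode $1$, and the data are then distributed as for the zero system. Hence $(1-1/M)^N(1-\beta)\leq\beta$. The claim follows from $-\ln(1-1/M)\leq1/(M-1)$.
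\end{proof}

\begin{prop}[Quadratic length is necessary]
Let $M\geq2$ and $N=2$. If an estimator returns $\rho(\cA)$ exactly with probability at least $1/2$ for every non-resonant system, then $l\geq M(n-1)^2/128$.
\end{prop}
\begin{proof}
Let $S$ have independent standard Gaussian entries. Take $A_1=S$, $A_2=S^{-1}$, $A_j=I$ for $j>2$, and all $b_j=0$. By Lemma~\ref{lem:examples}, this system is almost surely non-resonant. Its JSR is the larger of the spectral radii of $S$ and $S^{-1}$. Write the initial states as $R\xi/|\xi|$ and $R\xi'/|\xi'|$, with $\xi,\xi'$ independent standard Gaussian vectors.

Each observed state is $S^k$ times an initial state, where $k$ follows a centered random walk with step variance $2/M$. Put $p=\lfloor n/2\rfloor$ and $m=\lfloor(p-1)/2\rfloor$, so that $2m<p$ and $m+1\geq(n-1)/4$. By Kolmogorov's inequality, both walks stay in $[-m,m]$ except with probability at most $64l/(M(n-1)^2)$. It suffices to show that the estimator is almost surely wrong when they stay there.

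Fix such a pair of switching signals. Let $y_k=S^{k-m}\xi$ for $0\leq k\leq p$, and $y'_k=S^{k-m}\xi'$ for $0\leq k\leq n-p$. The map $(S,\xi,\xi')\mapsto(y,y')$ is birational on $\R^{n(n+2)}$, because $S$ is recovered from its values on $y_0,\dots,y_{p-1},y'_0,\dots,y'_{n-p-1}$, which generically form a basis. Hence $(y,y')$ has a density. The data do not depend on $y_p$.

With the other vectors fixed, $S=S_0+y_pc^\top$, where $c$ is the dual basis vector of $y_{p-1}$. The pair $(c^\top,S_0)$ is almost surely observable. Indeed, observability is the non-vanishing of a rational function, and it holds when the basis is the standard one and $y'_{n-p}=y_0$. By pole placement, $y_p\mapsto\det(sI-S)$ is then an affine bijection onto the real monic polynomials of degree $n$. The polynomials with a root of a prescribed modulus form a null set. So the JSR equals the value returned by the estimator with probability zero.
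\end{proof}

\section{Conclusion}
For invertible switched affine systems under hidden uniform switching, two sufficiently long noise-free trajectories determine the JSR, and the attractor of a stable system, with any prescribed confidence. One trajectory does not. For non-resonant systems with a fixed number $M\geq2$ of modes, the necessary length lies between $n^2$ and $n^3\log n$, up to constants depending on $M$ and $\beta$. We do not know the exact exponent, nor whether a length polynomial in both $n$ and $M$ suffices for all invertible systems. Our arguments rely on exact measurements and on an exhaustive search, so noisy data and efficient algorithms remain open.

\appendix
\section{Joint Spectral Radius}\label{app:jsr}
The JSR of a finite family $\cA$ is $\rho(\cA)\coloneqq\lim_{k\to\infty}\max_{|w|=k}\|A_w\|^{1/k}$. On the zero space it is $0$ by convention. If $E\subseteq V$ are common invariant subspaces, the formula for block-triangular families~\cite[Chapter~1]{Jung09} reads
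\begin{equation}\label{eq:block}
\rho(\cA|_V)=\max\{\rho(\cA|_E),\,\rho(\cA|_{V/E})\}.
\end{equation}
The \emph{growth rate} of a vector is $\gamma(v)\coloneqq\limsup_{k\to\infty}\max_{|w|=k}|A_wv|^{1/k}$. If $v_1,\dots,v_m$ span an invariant subspace $E$, then $B\mapsto\max_i|Bv_i|$ is a norm on the linear maps of $E$. Hence
\begin{equation}\label{eq:span}
\rho(\cA|_E)=\max_i\gamma(v_i).
\end{equation}
Moreover, $\gamma(av+a'v')\leq\max\{\gamma(v),\gamma(v')\}$ for all scalars $a,a'$. When $\rho(\cA)>0$, the set $\{v\mid\gamma(v)<\rho(\cA)\}$ is therefore a linear subspace, and it is proper by~\eqref{eq:span}.

\section{Probabilistic Framework}\label{app:prob}
The following inequality is a sequential form of the zero-pattern bound of R\'onyai, Babai and Ganapathy~\cite{RBG01}, and its proof adapts their dimension count. Uniform martingale bounds of this type are known for classes of finite Littlestone dimension, see~\cite{RST15,ABDMNY21}. We give a direct proof with explicit constants.

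\begin{lemma}\label{lem:martingale}
Let $\tau_1,\dots,\tau_l$ be independent and uniform on $\M$. For each $t$, consider $J$ real polynomials of degree at most two in $\theta\in\R^m$, whose coefficients are functions of $\tau_1,\dots,\tau_{t-1}$. Let $\pi_t(\theta)\in\{0,1\}^J$ record which of them vanish at $\theta$. Let the weights $\varphi(\pi,j)\geq0$ satisfy $\frac1M\sum_j\varphi(\pi,j)\leq1$ for every pattern $\pi$. Then, for $\alpha\in(0,1]$, with probability at least $1-\alpha$,
\[
\prod_{t=1}^l\varphi(\pi_t(\theta),\tau_t)\leq\frac{(2Jl+1)^m}{\alpha}\qquad\forall\theta\in\R^m .
\]
\end{lemma}
\begin{proof}
For $\Theta\subseteq\R^m$, let $\Phi_h(\Theta)$ be the dimension of the space of restrictions to $\Theta$ of polynomials of degree at most $2h$. Suppose that a polynomial $q$ of degree at most two splits $\Theta$ into $\Theta_0$, where $q=0$, and $\Theta_1$, where $q\neq0$. For $h\geq1$,
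\begin{equation}\label{eq:split}
\Phi_h(\Theta)\geq\Phi_{h-1}(\Theta_0)+\Phi_{h-1}(\Theta_1).
\end{equation}
Indeed, restriction from $\Theta$ to $\Theta_0$ has rank at least $\Phi_{h-1}(\Theta_0)$. Its kernel contains the functions $qp$ with $\deg p\leq2h-2$, and these form a space of dimension $\Phi_{h-1}(\Theta_1)$.

Let $\cP_t$ be the partition of $\R^m$ by the values of $\pi_1,\dots,\pi_t$. It is determined by $\tau_1,\dots,\tau_{t-1}$. Put
\[
W_t\coloneqq\sum_{\Theta\in\cP_t}\Phi_{J(l-t)}(\Theta)\prod_{s=1}^t\varphi(\pi_s(\Theta),\tau_s).
\]
Given $\tau_1,\dots,\tau_{t-1}$, the last factor of each product has expectation at most $1$. Each cell $\Theta'$ of $\cP_{t-1}$ is split by $J$ polynomials in succession, so~\eqref{eq:split} gives
\[
\sum_{\Theta\in\cP_t,\ \Theta\subseteq\Theta'}\Phi_{J(l-t)}(\Theta)\leq\Phi_{J(l-t+1)}(\Theta').
\]
Thus $(W_t)$ is a non-negative supermartingale, with $W_0=\Phi_{Jl}(\R^m)\leq(2Jl+1)^m$. Since $\Phi_0=1$ on non-empty sets, $W_l$ bounds the product in the statement for every $\theta$. Markov's inequality completes the proof.
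\end{proof}

\end{document}
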